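\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mono}{mono}

\title[An $\Ot(n)$-Time Quantum Sampler for Ising Models]{An $\Ot(n)$-Time Quantum Sampler for Zero-Field Ferromagnetic Ising Models on Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a quantum algorithm that samples the zero-field ferromagnetic Ising model, at any fixed temperature and on any simple graph with $n$ vertices, in time $\Ot(n)$. The dependence on the total variation error is polylogarithmic. The algorithm reads the graph through adjacency-array queries and uses quantum random access gates. The classical sampler of Feng, Guo and Zhang takes time $\Ot(n^2)$, and every classical sampler needs $\Omega(n^2)$ queries in the worst case. On multigraphs with $m$ edges our running time is $\Ot(n+\sqrt{mn})$. Both quantum bounds are optimal up to logarithmic factors. The analysis rests on a Poincar\'e inequality for the defects of an even subgraph in a weak external field.
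\end{abstract}

\maketitle

\section{Introduction}

The ferromagnetic Ising model is one of the few spin systems that can be sampled in polynomial time on every graph and at every temperature. This paper determines the exponent of that polynomial for quantum algorithms.

Let $G=(V,E)$ be a loopless multigraph with $n$ vertices and $m$ edges, and let $\beta>1$. Write $\mono(\sigma)$ for the number of edges whose endpoints agree under $\sigma\in\{0,1\}^V$. The zero-field ferromagnetic Ising model has Gibbs distribution and partition function
\[
 \mu_{\beta,G}(\sigma):=\frac{\beta^{\mono(\sigma)}}{Z_{\beta,G}},\qquad Z_{\beta,G}:=\sum_{\sigma\in\{0,1\}^V}\beta^{\mono(\sigma)}.
\]

Polynomial-time sampling goes back to Jerrum and Sinclair \cite{JS93} and Randall and Wilson \cite{RW99}. The worm process \cite{CGHT16} and the random-cluster dynamics \cite{GJ18} were later shown to mix rapidly, with large exponents. Near-linear samplers are known under extra assumptions, such as an external field bounded away from zero \cite{CZ23}, or an interaction no stronger than the tree uniqueness threshold \cite{Mia26}. The work closest to ours is that of Feng, Guo and Zhang \cite{FGZ26}. For every constant $\beta>1$ they sample in time $\Ot(m+n^2)$, which is $\Ot(n^2)$ on simple graphs.

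We reduce this to $\Ot(n)$ with a quantum algorithm. The graph is given in the \emph{adjacency-array model} \cite{DHHM06}: the degrees are known, and the $i$-th neighbour of a vertex can be queried in superposition. Running time counts queries, one- and two-qubit gates, and \emph{quantum random access gates}, which swap a qubit with the memory cell named by an address register \cite{Amb07,BJY24}. Throughout, $\Ot$ hides factors polylogarithmic in $m+n$ and in the inverse of the error.

\begin{theorem}\label{thm:main}
Fix $\beta>1$. There is a quantum algorithm that, given adjacency-array access to $G$ and $\eps\in(0,1/2)$, outputs a configuration whose law is within total variation distance $\eps$ of $\mu_{\beta,G}$. It runs in time $\Ot_\beta(n)$ if $G$ is simple, and in time $\Ot_\beta(n+\sqrt{mn})$ in general.
\end{theorem}

The first bound is nearly optimal because the output has $n$ bits. Proposition~\ref{prop:lower} shows that the second is nearly optimal as well. It also shows that classical samplers need $\Omega(n^2)$ queries on some simple graphs, so a quantum algorithm is necessary for a subquadratic bound on all simple graphs. We do not improve the classical running time on sparse graphs. In Appendix~\ref{sec:counting} we use the same method to approximate $Z_{\beta,G}$ on simple graphs, with relative error $\eps$, in quantum time $\Ot_\beta(n/\eps)$.

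\subsection{Algorithm Overview}

As in \cite{FGZ26}, we first contract highly connected parts of the graph and then sample on the sparse graph that remains. Both steps need new algorithms. The contraction has to be found without reading most of the edges.

\begin{theorem}[Quantum Ising sparsification]\label{thm:sparse}
Fix $\beta>1$ and let $\eta\in(0,1/2)$. A quantum algorithm outputs, with probability at least $1-\eta$, a partition of $V$ into blocks and the list of all edges between distinct blocks, such that
\begin{itemize}
\item the list has $\Ot_\beta(n)$ edges;
\item under $\mu_{\beta,G}$, all blocks are monochromatic with probability at least $1-\eta$.
\end{itemize}
It runs in time $\Ot_\beta(n)$ if $G$ is simple, and in time $\Ot_\beta(n+\sqrt{mn})$ in general.
\end{theorem}

The structural fact behind this theorem is from \cite{FGZ26}. Our algorithm repeatedly samples edges and filters the rest, in the spirit of \cite{KKT95,AdW22}. As in the quantum connectivity algorithm of \cite{DHHM06}, simplicity helps because a small block cannot contain most neighbours of a high-degree vertex.

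The second step is the main one. It does not need a constant temperature.

\begin{theorem}[Near-linear quantum sampling]\label{thm:linear}
Let each edge $e$ of $G$ carry a parameter $\beta_e>1$, which is a fixed constant or a rational number of logarithmic bit length. The distribution proportional to $\prod_{e=uv:\,\sigma_u=\sigma_v}\beta_e$ can be sampled within total variation distance $\eps$ in quantum time $\Ot(m+n)$.
\end{theorem}

This also covers consistent external fields, which are edges to one extra vertex. We obtain the spins from a random \emph{even subgraph}, that is, an edge set in which every degree is even.

\begin{proposition}[\cite{ES88,GJ09}]\label{prop:coupling}
Let $\rho_e:=(\beta_e-1)/(\beta_e+1)$. Draw an even subgraph $F$ with probability proportional to $\prod_{e\in F}\rho_e$. Add each edge $e$ independently with probability $\rho_e$, and give each connected component an independent uniform spin. The spins have the distribution in Theorem~\ref{thm:linear}.
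\end{proposition}

Generic quantum simulated annealing \cite{WA08,HW20}, with a relaxation time of order $m^2$ and about $\sqrt m$ temperatures, would take about $m^{3/2}$ walk steps. We instead anneal an external field, as Jerrum and Sinclair do. We allow violations of the parity constraints, called \emph{defects}, each with weight $h$. At $h=1$ the distribution is a product, and at $h=0$ it is the even-subgraph distribution. Halving $h$ takes $O(\sqrt{mh})$ annealing stages, and we show that a stage costs $\Ot(\sqrt{m/h})$. The product is $\Ot(m)$ at every scale.

The cost of a stage comes from a \emph{defect Poincar\'e inequality} (Lemma~\ref{lem:defect}) for a version of the worm process \cite{PS01}. It bounds the covariance between an arbitrary function and a function of the defects. The difference of two configurations consists of paths and cycles, and for such covariances only the paths need to be routed. Chen, Vigoda and Yang \cite{CVY26}, building on \cite{CFJ25}, use this observation for the permanent, and \cite{FGZ26} likewise restricts one argument of the covariance. It is also known that a field makes disagreement paths short on average \cite{CZ23}.

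An average length bound is not enough, because congestion must be controlled at every transition, including atypical ones. Our main new idea is to weight each step of a path by the conditional probability that the path ends there. These weights have expected sum one, and with them the congestion of every transition is $O(1/h)$.

The inequality gives no spectral gap, so we implement the stages with the transducers of Belovs, Jeffery and Yolcu \cite{BJY24}. Transducers have been applied to electric flows in \cite{ARZ26} and to annealing in \cite{CAG26}. They give a state with constant error, and one quantum walk at zero field then reduces the error to $\eps$. Section~\ref{sec:main} assembles the full algorithm.

\section{A Sublinear-Time Quantum Ising Sparsification}\label{sec:sparse}

This section proves Theorem~\ref{thm:sparse}. A vertex set is \emph{$K$-strong} if it is a singleton or induces a $K$-edge-connected subgraph. Two intersecting $K$-strong sets have a $K$-strong union, so the maximal ones partition $V$. Put
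\[
 \rho:=\frac{\beta-1}{\beta+1},\qquad \ell:=\log\frac{2(m+n)}{\eta},\qquad K:=\lceil 6\ell/\rho\rceil.
\]

\begin{lemma}[{\cite[Section 2]{FGZ26}}]\label{lem:strong}
Under $\mu_{\beta,G}$, all maximal $K$-strong sets are monochromatic with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
It suffices that the independently added edges in Proposition~\ref{prop:coupling} connect each of these sets. A $K$-strong set has at most $n^{2(j+1)}$ cuts of size at most $(j+1)K$ \cite{Kar99}. The failure probability is therefore at most $n\sum_{j\ge1}n^{2(j+1)}(1-\rho)^{jK}\le 2n^5e^{-6\ell}\le\eta$.
\end{proof}

We use two further tools.

\begin{proposition}[{\cite[Theorem 6.5]{BK15}}]\label{prop:BK}
For a multigraph with $k$ vertices and $t$ edges, one can compute in time $\Ot(k+t)$ numbers $\tilde s_e>0$ such that the endpoints of each edge $e$ lie in a common $\tilde s_e$-strong set, and $\sum_e1/\tilde s_e\le c_0k$. Here $c_0$ is an absolute constant.
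\end{proposition}

\begin{proposition}[\cite{BBHT98}]\label{prop:search}
Suppose an unknown number $z$ of $M$ items are marked. Except with probability $\delta$, quantum search returns a uniformly random marked item, or correctly reports that there is none, after $O(\sqrt{M/\max\{z,1\}}\log(1/\delta))$ tests.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Order the vertices by increasing degree, and call the earlier endpoint of an edge its \emph{owner}. Start with singleton blocks. There is one phase for each $d=1,2,4,\ldots$ up to the maximum degree. Let $U_d$ be the set of vertices of degree at least $d$. Let $I_d$ consist of the first $\min\{\deg v,2d\}$ positions in the array of each $v\in U_d$. A position in $I_d$ is \emph{live} if its edge joins two vertices of $U_d$ that lie in different blocks.

Phase $d$ repeats the following round. Let $k$ be the number of blocks meeting $U_d$, and let $t:=c_1Kk$, where $c_1:=\lceil\max\{8c_0,16\}\rceil$. Use Proposition~\ref{prop:search} to draw live positions uniformly without replacement, until $t$ have been found or none remain.
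\begin{itemize}
\item If fewer than $t$ are found, the phase ends. Record the edge at each of these positions, provided that the position is in the owner's array and the owner has degree less than $2d$.
\item Otherwise, form a multigraph $\Gamma$ on the $k$ blocks with one edge per sampled position. Apply Proposition~\ref{prop:BK} to $\Gamma$, and merge blocks along all edges with $\tilde s_e\ge2K$.
\end{itemize}
At the end, output the blocks and the recorded edges that still join different blocks.

\emph{Correctness.} We claim that each block always lies in a maximal $K$-strong set. Suppose the blocks $C_1,\ldots,C_r$ form a $2K$-strong set in $\Gamma$, and let $B_i\supseteq C_i$ be maximal $K$-strong sets of $G$. A nontrivial cut of $\bigcup_iB_i$ either splits some $B_i$, or separates some of the blocks $C_i$ from the others without splitting any. It has at least $K$ edges in both cases, since an edge of $G$ occupies only two positions. Hence all the $B_i$ coincide. This proves the claim, and Lemma~\ref{lem:strong} gives the second item of the theorem.

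An edge between two final blocks is recorded exactly once, in the phase for which its owner has degree in $[d,2d)$. Each phase records at most $c_1Kn$ edges, so the total number $A$ of recorded edges is $\Ot_\beta(n)$.

\emph{Number of rounds.} After a merge, at most $2Kc_0k\le t/4$ of the sampled positions are still live. Fix a coarsening of the $k$ blocks that keeps more than half of the live positions live. By Hoeffding's inequality for sampling without replacement, it keeps at most $t/4$ sampled positions live with probability at most $e^{-t/8}$. There are at most $n^k$ coarsenings. So, except with probability $n^ke^{-t/8}\le e^{-11\ell}$, the round halves the number of live positions. There are then $O(\ell^2)$ rounds in total.

\emph{Cost of a round.} If $z$ positions are live, the round takes time
\[
 \Ot\Bigl(n+t+t\sqrt{|I_d|/\max\{z,t\}}\Bigr).
\]
Indeed, for $z\ge2t$ every search has at least $z/2$ marked items, and for $z<2t$ we use $\sum_{i\le 2t}i^{-1/2}=O(\sqrt t)$. Since $|I_d|\le2m$ and $t=\Ot_\beta(n)$, the cost is $\Ot_\beta(n+\sqrt{mn})$.

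Now let $G$ be simple. Choose one vertex of $U_d$ in each of the $k$ blocks, and consider its first $d$ positions. By simplicity, at most $n$ of these $kd$ positions lead into the block of their own vertex. A position that leaves both its block and $U_d$ holds an edge recorded in an earlier phase, so there are at most $A$ of those. The rest are live. Thus $kd\le z+n+A$. Using $|I_d|\le2dn$, we get
\[
 \frac{t^2|I_d|}{\max\{z,t\}}\le 2c_1Kn\cdot\frac{t(z+n+A)}{\max\{z,t\}}\le2c_1Kn\,(t+n+A)=\Ot_\beta(n^2).
\]
So a round takes time $\Ot_\beta(n)$.

Finally, choose the search error so that the total failure probability is at most $\eta$, and abort any run that exceeds the time bound.
\end{proof}

\section{Preliminaries for quantum walk analysis}\label{sec:prelim}

The tools in this section are adapted from \cite{Sze04,MNRS11,Bel13,BJY24}. We prove them in the form that we need.

\subsection{Networks and the Dirichlet Form}

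A \emph{network} has a finite set of states, symmetric conductances $C(x,y)\ge0$, and a probability distribution $\pi$ supported on a subset $\Omega$ of \emph{closed} states. Pairs with positive conductance are \emph{links}. The Dirichlet form and the total conductance are
\[
 \cE(f):=\sum_{\{x,y\}}C(x,y)|f(x)-f(y)|^2,\qquad \cW:=\sum_{\{x,y\}}C(x,y).
\]
Expectations, covariances and the norms $\|g\|_p$ refer to $\pi$.

Let $\cH$ have orthonormal basis $\ket x$, $x\in\Omega$. Let $\cL$ have orthonormal basis $\ket{x,y}$, with one vector for each orientation of each link. Let $\Pi_+$ and $\Pi_-$ project $\cH\oplus\cL$ onto the vectors of $\cL$ that are symmetric and antisymmetric under reversal of links. Put
\[
 \psi:=\sum_{x\in\Omega}\sqrt{\pi(x)}\ket x,\qquad g\psi:=\sum_{x\in\Omega}g(x)\sqrt{\pi(x)}\ket x.
\]
For a parameter $\kappa>0$, the \emph{star vector} of a state $x$ is
\[
 \phi_x:=\sqrt{\kappa\pi(x)}\ket x+\sum_y\sqrt{C(x,y)}\ket{x,y},
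\]
where the first term is absent if $x\notin\Omega$. The star vectors are orthogonal. Let $\Pi_\star$ project onto their span. For $\Phi_f:=\sum_xf(x)\phi_x$ we have
\begin{equation}\label{eq:norms}
 \|\Phi_f\|^2=\kappa\,\Ex|f|^2+\sum_{\{x,y\}}C(x,y)\bigl(|f(x)|^2+|f(y)|^2\bigr),\qquad \|\Pi_-\Phi_f\|^2=\tfrac12\cE(f).
\end{equation}
A \emph{walk step} is a controlled application of $I+(\omega-1)\Pi$, where $|\omega|=1$ and $\Pi\in\{\Pi_\star,\Pi_+,\Pi_-\}$.

A full Poincar\'e inequality lets us project onto $\psi$ with high accuracy.

\begin{lemma}\label{lem:filter}
Let $\tau\ge1$, and suppose $\|\Phi_f\|^2\le\tau\cE(f)$ whenever $\Ex f=0$. Then $O(k\sqrt\tau)$ walk steps implement a measurement whose accepting outcome maps each $\xi\in\cH$ to within $2^{-k}\|\xi\|$ of $\frac{\kappa}{\kappa+2\cW}\langle\psi,\xi\rangle\psi$.
\end{lemma}

\begin{proof}
Let $A$ be the range of $\Pi_\star$, let $B:=\ker\Pi_-\supseteq\cH$, and let $U:=(I-2\Pi_-)(2\Pi_\star-I)$. Then $U$ fixes $\Phi_1\in A\cap B$. If $\Phi_f\perp\Phi_1$, then $\|\Phi_f\|^2\le\|\Phi_{f-\Ex f}\|^2\le2\tau\|\Pi_-\Phi_f\|^2$. By Jordan's lemma on two reflections, the orthogonal complement of $\Phi_1$ in $A+B$ splits into lines on which $U=-I$, and planes that $U$ rotates by angles $2\theta$ with $\sin^2\theta\ge1/(2\tau)$. On this complement every eigenvalue $\lambda$ has $|\lambda-1|\ge\sqrt{2/\tau}$. Hence $Q^{-1}\sum_{t=0}^{Q-1}U^t$ has norm at most $1/2$ there, once $Q\ge3\sqrt\tau$.

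Apply this average using a control register in uniform superposition, and reject unless that register is found in uniform superposition afterwards. Do so $k$ times, and accept if the state is then found in $\cH$. The projection of $\Phi_1/\|\Phi_1\|$ onto $\cH$ is $\sqrt{\kappa/(\kappa+2\cW)}\,\psi$, which gives the claim.
\end{proof}

\subsection{Transducers}

The \emph{selective phase} about $\psi$ is $R_\omega:=I+(\omega-1)\ket\psi\bra\psi$, acting on $\cH$. The next lemma shows that the two walk steps
\[
 S_\omega:=\bigl(I+(\bar\omega-1)\Pi_+\bigr)\bigl(I+(\omega-1)\Pi_\star\bigr)
\]
act as $R_\omega$ in the presence of an extra vector, the \emph{catalyst}, which they leave unchanged.

\begin{lemma}\label{lem:phase}
Let $g:\Omega\to\mathbb R$ satisfy $\Cov(f,g)^2\le\mathcal R\,\cE(f)$ for every real function $f$ on the states. Then there is $v\in\cL$ with
\[
 S_\omega(g\psi+v)=R_\omega g\psi+v,\qquad \|v\|^2\le2(\Ex g)^2\cW/\kappa+2\kappa\mathcal R.
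\]
\end{lemma}

\begin{proof}
Write $\Phi_1/\sqrt\kappa=\psi+v_+$. The vector $v_+$ is symmetric, $\|v_+\|^2=2\cW/\kappa$, and $S_\omega(\psi+v_+)=\omega\psi+v_+$.

Let $\xi:=(g-\Ex g)\psi$, so that $\langle\xi,\Phi_f\rangle=\sqrt\kappa\Cov(f,g)$. By \eqref{eq:norms}, the functional $\Pi_-\Phi_f\mapsto-\langle\xi,\Phi_f\rangle$ is well defined and has norm at most $\sqrt{2\kappa\mathcal R}$. It is represented by an antisymmetric vector $v_-$ of at most this norm. Then $\xi+v_-$ is orthogonal to all star vectors and all symmetric vectors, so $S_\omega$ fixes it. Take $v:=(\Ex g)v_++v_-$.
\end{proof}

Catalysts never have to be prepared. Their squared norms add up to the running time.

\begin{lemma}[cf.\ \cite{BJY24}]\label{lem:compose}
Let $S_1,\ldots,S_q$ be unitaries on $\cH\oplus\cL$, let $\xi_0,\ldots,\xi_q\in\cH$ be unit vectors, and let $v_1,\ldots,v_q\in\cL$. Put
\[
 W:=q+\sum_i\|v_i\|^2,\qquad \delta:=\sum_i\|S_i(\xi_{i-1}+v_i)-(\xi_i+v_i)\|.
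\]
Let $M\ge q$ be a power of two. A circuit with $M$ controlled calls to $\sum_i\ket i\bra i\otimes S_i$ and $\Ot(M)$ other gates maps $\xi_0$ to within $2\sqrt{W/M}+\delta\sqrt M$ of $\xi_q$, where both vectors are padded with ancillas in their initial state.
\end{lemma}

\begin{proof}
Add a clock $i\in\{1,\ldots,q\}$. Let $S$ apply $S_i$ and then advance the clock cyclically on the $\cH$ component. The vector $v:=\sum_{i\ge2}\ket i\xi_{i-1}+\sum_i\ket iv_i$ is orthogonal to $\ket1\otimes\cH$ and has $\|v\|^2\le W$. Moreover, $S(\ket1\xi_0+v)$ is within $\delta$ of $\ket1\xi_q+v$.

Add a counter modulo $M$ in uniform superposition. Repeat the following $M$ times: apply $S$ if the counter is $0$, and then increment the counter on the subspace $\ket1\otimes\cH$. Suppose that $\ket0v/\sqrt M$ were added to the initial vector. Each repetition would then turn one of the $M$ copies of $\xi_0/\sqrt M$ into $\xi_q/\sqrt M$ and restore the added vector, with error at most $\delta/\sqrt M$. Leaving out the added vector at the start and at the end costs $2\|v\|/\sqrt M$. Finally, undo the superposition of the counter.
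\end{proof}

Selective phases move us between overlapping states.

\begin{proposition}[\cite{Gro05,WA08}]\label{prop:fixed}
Let $r+1$ be a power of three. There is an explicit pattern of $r$ selective phases, each with $\omega=e^{\pm i\pi/3}$ and each about $\psi$ or $\psi'$, with the following property. For any unit vectors $\psi,\psi'$ with $|\langle\psi,\psi'\rangle|^2=p$, it maps $\psi$ to a vector whose squared overlap with $\psi'$ is $1-(1-p)^{r+1}$.
\end{proposition}

\section{Quantum annealing of the even-subgraph model}\label{sec:anneal}

This section proves Theorem~\ref{thm:linear}. By Proposition~\ref{prop:coupling}, it is enough to sample an even subgraph with edge weights $\rho_e$. Replace each vertex of degree $d\ge4$ by a path on $d$ vertices whose edges have weight $1$, and attach one original edge to each path vertex. Every even subgraph extends uniquely to the new graph, with the same weight, and the number of edges at most triples. We may therefore assume that $G$ has all degrees in $\{1,2,3\}$, that $m\ge2$, and that $\rho_e\in(0,1]$.

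We define the model and the networks, state two Poincar\'e inequalities, derive the theorem from them, and then prove them.

\subsection{Even Subgraphs with Defects}

We use a half-edge formulation, as in \cite{McQ13}. A \emph{dart} is a pair $(v,e)$ with $v$ an endpoint of $e$. A \emph{corner} is a set of two darts at one vertex. Let $\Omega$ consist of the sets $X$ of darts that have an even number of darts at every vertex. At each vertex, such a set is empty or a corner.

An edge is a \emph{defect} of $X$ if exactly one of its darts lies in $X$. Let $\partial X$ be the set of defects and $N(X):=|\partial X|$. With $\oplus$ denoting symmetric difference, $\partial(X\oplus Y)=\partial X\oplus\partial Y$. If a corner $c$ contains a dart of $e$, we write $c\sim e$ and let $e^c$ be its other edge. There are at most four corners $c\sim e$.

For $h\ge0$ and $B\subseteq E$, with $0^0=1$, define
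\[
 a(X):=\prod_{(v,e)\in X}\sqrt{\rho_e},\qquad w_h^B(X):=a(X)\,h^{|\partial X\oplus B|},\qquad Z_h^B:=\sum_{X\in\Omega}w_h^B(X).
\]
We omit the superscript when $B=\emptyset$ and write $w_h^e$ when $B=\{e\}$. Let $\pi_h:=w_h/Z_h$ and $\psi_h:=\sum_X\sqrt{\pi_h(X)}\ket X$. Then $\pi_1$ is a product over the vertices, and $\pi_0$ is the even-subgraph distribution on $\Omega_0:=\{X:\partial X=\emptyset\}$.

Let $X,Y\in\Omega$ and $D:=X\oplus Y$. Regard each corner of $D$ as joining its two edges. An edge has only two darts, so $D$ splits into \emph{paths} and \emph{cycles}, and the ends of the paths are exactly the edges in $\partial D$. To \emph{switch} a path or cycle $\gamma$ is to replace $(X,Y)$ by $(X\oplus\gamma,Y\oplus\gamma)$. This exchanges $X$ and $Y$ at the vertices of $\gamma$. If $\gamma$ is a path, it also moves each of its ends from one of $\partial X,\partial Y$ to the other. Hence \emph{switching preserves $w_h(X)w_h(Y)$}.

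\begin{lemma}\label{lem:basic}
For $0\le h\le1$ we have $Z_h^B\le Z_h$ and $\pi_h(e\in\partial X)\le h$. For every $h>0$ we have $\Var_{\pi_h}N\le2mh$.
\end{lemma}

\begin{proof}
For $b\in\{0,1\}$ we have $h^b=\frac12\sum_{s=\pm1}(1+hs)s^b$. Applying this at every edge gives
\begin{equation}\label{eq:spin}
 Z_h^B=\sum_{s\in\{\pm1\}^E}\ \prod_{e\in B}s_e\prod_{e\in E}\frac{1+hs_e}{2}\prod_{v\in V}\Bigl(\frac12\sum_{\sigma=\pm1}\prod_{e\ni v}(1+\sigma s_e\sqrt{\rho_e})\Bigr).
\end{equation}
For $h\le1$, all factors except $\prod_{e\in B}s_e$ are nonnegative, so $Z_h^B\le Z_h$. If $e\in\partial X$, then $w_h(X)=hw_h^e(X)$, which gives the second claim. It follows that $\Ex N\le mh$, and this is trivially true for $h>1$ too.

Draw $X,Y\sim\pi_h$ independently. Each path contributes $0$ or $\pm2$ to $N(X)-N(Y)$, and switching it reverses that contribution alone. The cross terms in $\Ex(N(X)-N(Y))^2$ therefore vanish. There are $|\partial D|/2$ paths, so $\Var N=\frac12\Ex(N(X)-N(Y))^2\le\Ex|\partial D|\le2\Ex N$.
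\end{proof}

\subsection{The Worm Networks}

For $0<h\le1$, the network $\cN_h$ has closed states $X\in\Omega$ with distribution $\pi_h$, and \emph{open} states $(X,e)\in\Omega\times E$. It has two kinds of links:
\begin{align*}
 \text{entry links:}&\quad C\bigl(X,(X,e)\bigr):=\min\{w_h(X),w_h^e(X)\}/Z_h,\\
 \text{corner links:}&\quad C\bigl((X,e),(X\oplus c,e^c)\bigr):=h\bigl(w_h^e(X)+w_h^{e^c}(X\oplus c)\bigr)/Z_h\qquad(c\sim e).
\end{align*}
Accordingly, its Dirichlet form is $\cE_h=\cE_h^{\rm ent}+\cE_h^{\rm cor}$, where
\[
 \cE_h^{\rm cor}(f)=\frac h{Z_h}\sum_{X,e}w_h^e(X)\sum_{c\sim e}|f(X,e)-f(X\oplus c,e^c)|^2.
\]
An entry link has conductance $\pi_h(X)$ if $e\in\partial X$, and $h\pi_h(X)$ otherwise. By Lemma~\ref{lem:basic}, the total conductance satisfies
\begin{equation}\label{eq:mass}
 \cW_h\le\Ex N+mh+4mh\le6mh.
\end{equation}

\begin{lemma}[Defect Poincar\'e inequality]\label{lem:defect}
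Let $0<h\le1$, and let $g:\Omega\to\mathbb R$ depend only on $\partial X$. For every real function $f$ on the states of $\cN_h$,
\[
 \Cov_{\pi_h}(f,g)^2\le\frac{O(\log m)}{h^2}\,\|g\|_4^2\,\cE_h(f),
\]
where the implied constant is absolute.
\end{lemma}

Corner links preserve the set $\partial X\oplus\{e\}$. The zero-field network $\cN_0$ has the closed states $X\in\Omega_0$, with distribution $\pi_0$, and those open states $(X,e)$ for which $\partial X\oplus\{e\}$ is a single edge. We call that edge the \emph{tail}. The links are those of $\cN_1$ between these states. Entry links have conductance $a(X)/Z_0$, and corner links have conductance $(a(X)+a(X\oplus c))/Z_0$. Lemma~\ref{lem:basic} gives $\cW_0\le m+4m^2\le5m^2$.

\begin{lemma}[Zero-field Poincar\'e inequality]\label{lem:zero}
In $\cN_0$ with $\kappa=m^2$, every $f$ with $\Ex_{\pi_0}f=0$ satisfies $\|\Phi_f\|^2\le94m^2\cE_0(f)$.
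\end{lemma}

We use $\kappa=m^2$ in $\cN_0$, and $\kappa=\sqrt{mh^3}$ in $\cN_h$ for $h>0$.

\begin{lemma}\label{lem:implement}
Let $h=0$ or $m^{-O(1)}\le h\le1$. A walk step of $\cN_h$ can be implemented with error $\delta$ in time polylogarithmic in $m/\delta$, even when $h$ and $\omega$ are held in a control register.
\end{lemma}

\begin{proof}
Store $X$ with one bit per dart, together with a balanced binary tree on $E$ in which each node holds the number of defects below it. The tree is a function of $X$, so it does not disturb interference. A further $O(\log m)$ qubits say whether the state is open, and name its edge and the outgoing link, if any.

Reversing a link changes at most two darts and $O(\log m)$ counters. A Hadamard test on this reversal, followed by a phase and uncomputation, implements the steps for $\Pi_\pm$.

For $\Pi_\star$, it suffices to prepare $\phi_x/\|\phi_x\|$ given $x$. Only ratios of amplitudes matter, so $Z_h$ is not needed. An open state has at most five links, and the ratios of their conductances depend on $O(1)$ darts and weights. At a closed state of $\cN_h$ with $h>0$, the squared amplitudes are proportional to $\kappa$ for $\ket X$, to $1$ for the entry link at a defect, and to $h$ for each other entry link. The counters give the total weight below every tree node, so $O(\log m)$ controlled rotations along a descent of the tree prepare this vector. In $\cN_0$, all entry links at $X$ have the same conductance. Each rotation angle is computed, used and uncomputed to the required precision in polylogarithmic time.
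\end{proof}

\subsection{Sampling from the Poincar\'e Inequalities}\label{subsec:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $T:=\lceil12\sqrt m\rceil$ and $h_j:=(j/T)^2$ for $1\le j\le T$.

\emph{Consecutive states are close.} Let $h,h'\in[h_j,h_{j+1}]$. Then $\psi_{h'}=g\psi_h$, where $g=\sqrt{\pi_{h'}/\pi_h}$ depends only on $N$. Under $\pi_h$,
\[
 \Ex g^4=Z_hZ_{h'^2/h}\big/Z_{h'}^2.
\]
The logarithm of the right-hand side is a second difference of $\theta\mapsto\log Z_{e^\theta}$, with step $|\log(h'/h)|\le2/j$. The second derivative of this function is $\Var N\le2me^\theta$, and all fields involved are at most $h_{j+1}^2/h_j\le16j^2/T^2$. Hence $\log\Ex g^4\le128m/T^2\le1$. H\"older's inequality gives $1=\Ex g^2\le(\Ex g)^{2/3}(\Ex g^4)^{1/3}$. Therefore
\begin{equation}\label{eq:close}
 \|g\|_4^4\le3,\qquad\langle\psi_h,\psi_{h'}\rangle^2=(\Ex g)^2\ge1/3.
\end{equation}

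\emph{Annealing.} Let $g$ be a complex function of $\partial X$. Apply Lemmas~\ref{lem:phase} and~\ref{lem:defect} to its real and imaginary parts, and use \eqref{eq:mass} with $\kappa=\sqrt{mh^3}$. This shows that a selective phase about $\psi_h$, applied to $g\psi_h$, has a catalyst of squared norm
\begin{equation}\label{eq:catalyst}
 O\bigl(\|g\|_4^2\sqrt{m/h}\,\log m\bigr).
\end{equation}

Prepare the product state $\psi_{h_T}$ and its counters in time $\Ot(m)$. For $j=T-1,\ldots,1$, stage $j$ consists of the $r$ selective phases of Proposition~\ref{prop:fixed} that lead from $\psi_{h_{j+1}}$ to $\psi_{h_j}$. Let $S_1,\ldots,S_q$, where $q=(T-1)r$, be the corresponding operators $S_\omega$. They act on a common space, since all $\cN_h$ with $h>0$ have the same links.

Let $\xi_0:=\psi_{h_T}$, and obtain $\xi_i$ from $\xi_{i-1}$ by the $i$-th selective phase. At the end of stage $j$, replace the result by the nearest unit multiple of $\psi_{h_j}$. By \eqref{eq:close}, these replacements have total size $\delta\le2T(2/3)^{r/2}$.

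Within stage $j$, each selective phase adds a multiple of $\psi_{h_j}$ or $\psi_{h_{j+1}}$ with coefficient of modulus at most $1$. By \eqref{eq:close}, every vector in the stage has the form $g\psi_h$ with $\|g\|_4=O(r)$, for both $h=h_j$ and $h=h_{j+1}$. By \eqref{eq:catalyst}, the quantity $W$ in Lemma~\ref{lem:compose} satisfies
\[
 W\le q+O(r^3\log m)\sum_{j=1}^{T-1}\frac{T\sqrt m}{j}=O(r^3m\log^2m).
\]
Take $r=\Theta(\log m)$ and then $M=\Theta(r^3m\log^2m)$, with large enough constants. Lemmas~\ref{lem:compose} and~\ref{lem:implement} produce, in time $\Ot(m)$, a state within $1/10$ of a unit multiple of $\psi_{h_1}$.

\emph{Error reduction.} By Lemma~\ref{lem:basic}, $\langle\psi_0,\psi_{h_1}\rangle^2=\pi_{h_1}(\Omega_0)\ge1-mh_1\ge143/144$. Reject unless the ancillas are in their initial state and the walk is at a closed state in $\Omega_0$. The surviving unnormalised vector $\xi$ has $|\langle\psi_0,\xi\rangle|\ge1/2$. Now apply Lemma~\ref{lem:filter} to $\cN_0$. By Lemma~\ref{lem:zero}, this takes $O(km)$ walk steps. Since $\kappa/(\kappa+2\cW_0)\ge1/11$, the accepted vector is within $2^{-k}$ of $\lambda\psi_0$ for some $|\lambda|\ge1/22$.

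For a suitable $k=O(\log(1/\eps))$, an attempt is accepted with probability $\Omega(1)$, and measuring an accepted state gives a law within $\eps/3$ of $\pi_0$. Make $O(\log(1/\eps))$ attempts, so that all of them fail with probability at most $\eps/3$. Implement the gates accurately enough to change the output law by at most $\eps/3$. Proposition~\ref{prop:coupling} then yields the spins in time $\Ot(m+n)$.
\end{proof}

\subsection{Proof of the Defect Poincar\'e Inequality}

Fix $0<h\le1$ and drop it from the notation. Let $X,Y\sim\pi$ be independent, and let $D=X\oplus Y$. For $e_0\in\partial D$, write the path that starts at $e_0$ as
\[
 e_0,c_1,e_1,\ldots,c_L,e_L,
\]
where the corner $c_t$ is at the vertex $v_t$. The edges $e_t$ are distinct, and so are the vertices $v_t$. Put $X_t:=X\oplus c_1\oplus\cdots\oplus c_t$, and define $Y_t$ in the same way. The \emph{route} from $e_0$ is the following walk in the network:
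\begin{equation}\label{eq:route}
 X,\ (X_0,e_0),\ (X_1,e_1),\ \ldots,\ (X_L,e_L),\ X_L.
\end{equation}
We have $\partial X_t\oplus\{e_t\}=\partial X\oplus\{e_0\}$, and similarly for $Y$. Since $e_0$ lies in exactly one of $\partial X$ and $\partial Y$,
\begin{equation}\label{eq:product}
 w(X)w(Y)=w^{e_t}(X_t)\,w^{e_t}(Y_t)\qquad(0\le t\le L).
\end{equation}

For $1\le t\le L$, let $P_t$ consist of both darts of $e_0$ and all darts at $v_1,\ldots,v_t$. Any pair that agrees with $(X,Y)$ on $P_t$ has a path from $e_0$ beginning with $c_1,\ldots,c_t$. We can therefore reveal the path one vertex at a time. Define its \emph{stopping probabilities} by
\[
 s_t:=\Pr\bigl(L=t\mid\text{the values of $X$ and $Y$ on $P_t$}\bigr).
\]
Let $\mathcal C_t\subseteq\Omega$ be the set of configurations that agree with $X$ on $P_t$. Equivalently, they agree with $Y_t$ on $P_t$. The weight of a set of configurations is the sum of their weights.

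The next lemma says that the stopping probability pays for the change from $w$ to $w^{e_t}$.

\begin{lemma}\label{lem:stop}
We have $w^{e_t}(\mathcal C_t)\le(2s_t/h)\,w(\mathcal C_t)$. Moreover, $s_t$ does not change when any path of $D$ is switched.
\end{lemma}

\begin{proof}
Call the dart of $e_t$ at $v_t$ \emph{near} and its other dart \emph{far}. The path stops at $e_t$ exactly when $X$ and $Y$ agree on the far dart.

Suppose first that the far dart is at some $v_i$ with $i<t$. The darts of $D$ at $v_i$ belong to $e_{i-1}$ and $e_i$, so the far dart is not in $D$. Hence $s_t=1$, and the claim follows from $w^{e_t}\le w/h$.

Otherwise, let $O:=V\setminus\{v_1,\ldots,v_t\}$. For $b\in\{0,1\}$, define $z_b$ as a sum over the states of the vertices in $O$. The sum is restricted to states in which the far dart has value $b$, and any dart of $e_0$ in $O$ has its value in $X$. Each term is the product of $\sqrt{\rho_e}$ over the occupied darts in $O$, times a factor $h$ for each defect other than $e_0,e_t$ that has an endpoint in $O$. Darts outside $O$ are read from $X$. All values of $X$ used in this definition are on darts outside $D$. So $z_0$ and $z_1$ are the same for $X$ and for $Y$, and they are unchanged by switching.

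Let the near dart have value $b$ in $X$, and hence $1-b$ in $Y$. Put $z:=z_b$ and $z':=z_{1-b}$. Given the values on $P_t$, the far dart takes the values $b$ and $1-b$ with odds $z:hz'$ in $X$, and independently with odds $hz:z'$ in $Y$. Thus
\[
 s_t=\frac{h(z^2+z'^2)}{(z+hz')(hz+z')},\qquad\frac{w^{e_t}(\mathcal C_t)}{w(\mathcal C_t)}=\frac{hz+z'}{z+hz'}.
\]
The first expression is symmetric in $z$ and $z'$, which proves the invariance. By the Cauchy--Schwarz inequality, the ratio of the second to the first is
\[
 \frac{(hz+z')^2}{h(z^2+z'^2)}\le\frac{1+h^2}{h}\le\frac2h.\qedhere
\]
\end{proof}

Let $\Lambda_{e_0}:=\sum_{t=1}^Ls_t$ if $e_0\in\partial D$, and $\Lambda_{e_0}:=0$ otherwise. Put $\Lambda:=2+\max_e\Lambda_e$.

\begin{lemma}\label{lem:length}
We have $\Ex\Lambda^2=O(\log^2m)$.
\end{lemma}

\begin{proof}
Fix $e_0$. We claim that, given any history that reaches $v_t$, the conditional mean of $\exp(\frac12\sum_{i=t}^Ls_i)$ is at most $2$. Paths have bounded length, so we may use backward induction on $t$. It bounds the mean by
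\[
 e^{s_t/2}\bigl(s_t+2(1-s_t)\bigr)=2e^{s_t/2}(1-s_t/2)\le2.
\]
Hence $\Ex e^{\Lambda_{e_0}/2}\le2$. A union bound gives $\Pr(\Lambda>2+x)\le2me^{-x/2}$, and the lemma follows.
\end{proof}

For a real function $f$, define the weighted energy of the route from $e_0$ by
\[
 J_{e_0}:=\bigl(f(X)-f(X,e_0)\bigr)^2+\sum_{t=1}^L\frac{\bigl(f(X_t,e_t)-f(X_{t-1},e_{t-1})\bigr)^2}{s_t}+\bigl(f(X_L,e_L)-f(X_L)\bigr)^2,
\]
and put $J:=\sum_{e_0\in\partial D}J_{e_0}$.

\begin{lemma}\label{lem:congestion}
We have $\Ex J\le2h^{-2}\cE(f)$.
\end{lemma}

\begin{proof}
Fix $X$ and $e_0$. If $e_0\notin\partial X$, then $e_0\in\partial D$ has probability at most $h$, by Lemma~\ref{lem:basic}. So the first terms of the $J_{e_0}$ contribute at most $\cE^{\rm ent}(f)$ in total. The last terms contribute the same amount, because $(X,Y,e_0)\mapsto(X_L,Y_L,e_L)$ is a weight-preserving involution.

For the middle terms, encode $(X,Y,e_0,t)$ by $(X',Y',e,c):=(X_t,Y_t,e_t,c_t)$. This encoding is injective. Indeed, follow $D=X'\oplus Y'$ from $e$ through $c$ until the next edge of $\partial D$. This finds $c_t,\ldots,c_1$ and $e_0$, and hence $X$ and $Y$. By \eqref{eq:product}, the middle terms contribute
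\begin{equation}\label{eq:middle}
 \frac1{Z^2}\sum_{X',e}\sum_{c\sim e}w^e(X')\bigl(f(X',e)-f(X'\oplus c,e^c)\bigr)^2\sum_{Y'}\frac{w^e(Y')}{s_t},
\end{equation}
where the last sum is over those $Y'$ for which $(X',Y',e,c)$ is a code.

Fix $(X',e,c)$. Each such $Y'$ lies in its own set $\mathcal C_t$. The backward tracing just described inspects only darts in $P_t$, so it proceeds identically for all members of $\mathcal C_t$. Hence any two of the sets $\mathcal C_t$ that occur are equal or disjoint. Also, $s_t$ is determined by $X'$ and $\mathcal C_t$. Summing over the distinct sets and using Lemma~\ref{lem:stop}, we get
\[
 \sum_{Y'}\frac{w^e(Y')}{s_t}\le\sum_{\mathcal C_t}\frac{w^e(\mathcal C_t)}{s_t}\le\frac2h\sum_{\mathcal C_t}w(\mathcal C_t)\le\frac{2Z}h.
\]
So \eqref{eq:middle} is at most $2h^{-2}\cE^{\rm cor}(f)$, and the lemma follows because $h\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:defect}]
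Let $\Delta:=g(X)-g(Y)$, so that $\Cov(f,g)=\Ex[f(X)\Delta]$. Let $\mathcal Q$ be the set of pairs obtained from $(X,Y)$ by switching a subset of the paths of $D$. Given $\mathcal Q$, the pair is uniform on a hypercube with one coordinate per path. By Lemma~\ref{lem:stop}, $\Lambda$ is constant on $\mathcal Q$. Switching all the paths exchanges $\partial X$ and $\partial Y$, so $\Ex[\Delta\mid\mathcal Q]=0$.

For a path $\gamma$ with an end $e_0$, the Cauchy--Schwarz inequality along \eqref{eq:route} gives $(f(X)-f(X\oplus\gamma))^2\le\Lambda J_{e_0}$. The Poincar\'e inequality of the hypercube then yields
\[
 \Var(f(X)\mid\mathcal Q)\le\frac14\sum_\gamma\Ex\bigl[(f(X)-f(X\oplus\gamma))^2\mid\mathcal Q\bigr]\le\frac\Lambda4\,\Ex[J\mid\mathcal Q].
\]
Applying Cauchy--Schwarz within each $\mathcal Q$ and then over $\mathcal Q$, we obtain
\[
 \Cov(f,g)^2\le\tfrac14\,\Ex[\Lambda\Delta^2]\;\Ex J\le\tfrac14\sqrt{\Ex\Lambda^2}\,\sqrt{\Ex\Delta^4}\;\Ex J.
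\]
Finally, $\sqrt{\Ex\Delta^4}\le4\|g\|_4^2$. Lemmas~\ref{lem:length} and~\ref{lem:congestion} complete the proof.
\end{proof}

\subsection{Proof of the Zero-Field Poincar\'e Inequality}

Unweighted routes suffice here. We start a cycle at each of its edges, as in \cite{FGZ26}.

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
We may assume that $f$ is real. The \emph{energy} of a route is the sum of the squared increments of $f$ along it. We repeatedly use $a(X)a(Y)=a(X_t)a(Y_t)$ and $Z_0^B\le Z_0$.

\emph{Closed states.} Let $X,Y\sim\pi_0$ be independent, so that $X\oplus Y$ consists of cycles. Switching cycles generates a hypercube $\mathcal Q$, on which $X$ and $Y$ have the same law. Hence
\[
 \Ex f^2=\tfrac12\Ex(f(X)-f(Y))^2\le2\,\Ex\Var(f(X)\mid\mathcal Q)\le\tfrac12\,\Ex\sum_\gamma\bigl(f(X)-f(X\oplus\gamma)\bigr)^2.
\]
Fix an orientation of each cycle. A cycle with $L\ge2$ edges gives $L$ routes of the form \eqref{eq:route}, one for each choice of $e_0=e_L$. Each route lies in $\cN_0$, has tail $e_0$, and uses $L+2\le2L$ links. Averaging over $e_0$ shows that $(f(X)-f(X\oplus\gamma))^2$ is at most twice the total energy of these routes.

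The state $(X_t,e_t)$ determines the tail $e_0$, so $(X_t,e_t,c_t,Y_t)$ determines $(X,Y,e_0,t)$. Since $\partial Y_t=\partial X_t$, the weights $a(Y_t)$ sum to at most $Z_0$ for fixed $(X_t,e_t,c_t)$. So corner links contribute at most $\cE_0^{\rm cor}(f)$ to the expected total energy. The first and last links contribute at most $\cE_0^{\rm ent}(f)$ each. Therefore
\begin{equation}\label{eq:closed}
 \Ex f^2\le2\cE_0(f).
\end{equation}

\emph{Open states.} Let $(X,e)$ have tail $u$, and let $Y\in\Omega_0$. If $u\ne e$, then $X\oplus Y$ has exactly one path, from $e_0=e$ to $e_L=u$. If $u=e$, set $L=0$. The route $(X_0,e_0),\ldots,(X_L,u),X_L$ lies in $\cN_0$ and has $L+1\le m$ links. So $f(X,e)^2$ is at most $2m$ times its energy, plus $2f(X_L)^2$.

Sum this bound over $(X,e)$ and $Y$ with weights $a(X)a(Y)/Z_0^2$. Since $\partial Y_t=\{e\}\oplus\{e_t\}$, we can recover $(X,e,Y)$ from $(X_t,e_t,c_t,Y_t)$, and also from $(X_L,u,Y_L)$. In either encoding, once the other entries are fixed, the last entry has $m$ possible defect sets and hence total weight at most $mZ_0$. For the term $f(X_L)^2$ we also sum over the $m$ choices of $u$. With \eqref{eq:closed}, this gives
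\begin{equation}\label{eq:open}
 \sum_{(X,e)}\frac{a(X)}{Z_0}f(X,e)^2\le2m^2\cE_0(f)+2m^2\Ex f^2\le6m^2\cE_0(f).
\end{equation}

The conductance of a link is the sum of the terms $a(X)/Z_0$ over its open endpoints $x=(X,e)$, and each open state has at most five links. For the term that belongs to $x$, use $f(x)^2+f(y)^2\le3f(x)^2+2(f(x)-f(y))^2$. Then \eqref{eq:norms}, \eqref{eq:closed} and \eqref{eq:open} give $\|\Phi_f\|^2\le(2m^2+90m^2+2)\cE_0(f)$.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the algorithm of Theorem~\ref{thm:sparse} with $\eta=\eps/3$. Let $G'$ be the multigraph whose vertices are the blocks and whose edges are the listed edges. It has at most $n$ vertices and $\Ot_\beta(n)$ edges. By Theorem~\ref{thm:linear}, we can sample from $\mu_{\beta,G'}$ with error $\eps/3$ in time $\Ot_\beta(n)$. Give each vertex of $G$ the spin of its block.

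Suppose that the sparsification succeeds. When all blocks are monochromatic, the edges inside blocks contribute a constant factor to the weight. An exact sample on $G'$ therefore yields $\mu_{\beta,G}$ conditioned on this event, which is within $\eps/3$ of $\mu_{\beta,G}$. The failure probability and the sampling error add at most $\eps/3$ each. The running time is that of Theorem~\ref{thm:sparse} plus $\Ot_\beta(n)$.
\end{proof}

\section{Concluding remarks}

The standard device of hiding a few crossing edges shows that Theorem~\ref{thm:main} is nearly tight and has no classical counterpart.

\begin{proposition}\label{prop:lower}
Fix $\beta>1$, let $\rho=(\beta-1)/(\beta+1)$, and let $\eps\le\rho^5/10$. In the adjacency-array model, sampling with error $\eps$ requires, in the worst case,
\begin{itemize}
\item $\Omega_\beta(n^2)$ classical queries on simple graphs with at most $n$ vertices;
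\item $\Omega_\beta(\sqrt{mn}/\log n)$ quantum queries on multigraphs with at most $n$ vertices and at most $m$ edges, for $m\ge n$.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:coupling}, two vertices at distance $d$ agree with probability at least $(1+\rho^d)/2$. Vertices in different components agree with probability $1/2$.

Take two disjoint cliques on $\lfloor n/2\rfloor$ vertices. Choose a uniformly random edge $ab$ in the first and $a'b'$ in the second, and replace them by $aa'$ and $bb'$. This changes four array entries and no degrees. A classical algorithm with $Q$ queries sees the change with probability $O(Q/n^2)$. But the change brings any two fixed vertices of different cliques within distance $5$, so it raises their agreement probability by at least $\rho^5/2$. This proves the first bound.

For the second, let $k=\lfloor n/4\rfloor$ and $d=\lfloor m/(2k)\rfloor$. Encode $y\in\{0,1\}^d$ by four vertices $a,b,a',b'$. Their $i$-th array entries describe the edges $ab,a'b'$ if $y_i=0$, and the edges $aa',bb'$ if $y_i=1$. Then $a$ and $a'$ agree with probability $1/2$ if $y=0$, and with probability at least $(1+\rho)/2$ otherwise. On $k$ disjoint gadgets, $O_\beta(\log n)$ samples reveal the OR of each of the $k$ strings with high probability. Computing these $k$ values takes $\Omega(k\sqrt d)$ quantum queries \cite{KSW07}.
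\end{proof}

The classical lower bound reflects the cost of reading a dense graph. It does not rule out a classical $\Ot(m+n)$-time sampler, and our method does not provide one, since it relies on quantum speedups in both the number of stages and the cost of a stage. We also do not know whether Theorem~\ref{thm:linear} holds without quantum random access gates.

\begin{thebibliography}{BBHT98}

\bibitem[AdW22]{AdW22} S. Apers and R. de Wolf. Quantum speedup for graph sparsification, cut approximation, and Laplacian solving. \emph{SIAM J. Comput.}, 2022.

\bibitem[Amb07]{Amb07} A. Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.}, 2007.

\bibitem[ARZ26]{ARZ26} S. Apers, J. Roland, and Y. Zhang. Elfs, transducers and quantum walks. arXiv:2605.30013, 2026.

\bibitem[BBHT98]{BBHT98} M. Boyer, G. Brassard, P. H{\o}yer, and A. Tapp. Tight bounds on quantum searching. \emph{Fortschr. Phys.}, 1998.

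\bibitem[Bel13]{Bel13} A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.

\bibitem[BHMT02]{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem[BJY24]{BJY24} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. \emph{Quantum}, 2024. arXiv:2311.15873.

\bibitem[BK15]{BK15} A. Bencz\'ur and D. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. \emph{SIAM J. Comput.}, 2015.

\bibitem[CAG26]{CAG26} A. Cornelissen, S. Apers, and S. Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.

\bibitem[CFJ+25]{CFJ25} X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, and X. Zhang. Faster mixing of the Jerrum--Sinclair chain. \emph{FOCS}, 2025.

\bibitem[CGHT16]{CGHT16} A. Collevecchio, T. Garoni, T. Hyndman, and D. Tokarev. The worm process for the Ising model is rapidly mixing. \emph{J. Stat. Phys.}, 2016.

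\bibitem[CVY26]{CVY26} X. Chen, E. Vigoda, and X. Yang. Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows. arXiv:2608.26599, 2026.

\bibitem[CZ23]{CZ23} X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. \emph{SODA}, 2023.

\bibitem[DHHM06]{DHHM06} C. D\"urr, M. Heiligman, P. H{\o}yer, and M. Mhalla. Quantum query complexity of some graph problems. \emph{SIAM J. Comput.}, 2006.

\bibitem[ES88]{ES88} R. Edwards and A. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D}, 1988.

\bibitem[FGZ26]{FGZ26} W. Feng, H. Guo, and Y. Zhang. An $\Ot(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197, 2026.

\bibitem[GJ09]{GJ09} G. Grimmett and S. Janson. Random even graphs. \emph{Electron. J. Combin.}, 2009.

\bibitem[GJ18]{GJ18} H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. \emph{Ann. Appl. Probab.}, 2018.

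\bibitem[Gro05]{Gro05} L. Grover. Fixed-point quantum search. \emph{Phys. Rev. Lett.}, 2005.

\bibitem[HW20]{HW20} A. Harrow and A. Wei. Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions. \emph{SODA}, 2020.

\bibitem[JS93]{JS93} M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.}, 1993.

\bibitem[Kar99]{Kar99} D. Karger. Random sampling in cut, flow, and network design problems. \emph{Math. Oper. Res.}, 1999.

\bibitem[KKT95]{KKT95} D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 1995.

\bibitem[K\v{S}W07]{KSW07} H. Klauck, R. \v{S}palek, and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. \emph{SIAM J. Comput.}, 2007.

\bibitem[LY52]{LY52} T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions II. \emph{Phys. Rev.}, 1952.

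\bibitem[McQ13]{McQ13} C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

\bibitem[Mia26]{Mia26} T. Miao. Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold. arXiv:2611.04786, 2026.

\bibitem[MNRS11]{MNRS11} F. Magniez, A. Nayak, J. Roland, and M. Santha. Search via quantum walk. \emph{SIAM J. Comput.}, 2011.

\bibitem[PS01]{PS01} N. Prokof'ev and B. Svistunov. Worm algorithms for classical statistical models. \emph{Phys. Rev. Lett.}, 2001.

\bibitem[RW99]{RW99} D. Randall and D. Wilson. Sampling spin configurations of an Ising system. \emph{SODA}, 1999.

\bibitem[Sze04]{Sze04} M. Szegedy. Quantum speed-up of Markov chain based algorithms. \emph{FOCS}, 2004.

\bibitem[Tre08]{Tre08} L. N. Trefethen. Is Gauss quadrature better than Clenshaw--Curtis? \emph{SIAM Rev.}, 2008.

\bibitem[WA08]{WA08} P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. \emph{Phys. Rev. A}, 2008.

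\end{thebibliography}

\appendix

\section{Approximating the partition function}\label{sec:counting}

The balance between $\sqrt{mh}$ and $\sqrt{m/h}$ also gives a fast counting algorithm.

\begin{theorem}\label{thm:count}
Fix $\beta>1$ and let $\eps\in(0,1/2)$. A quantum algorithm approximates $Z_{\beta,G}$ within a factor $1\pm\eps$, with probability at least $2/3$. It runs in time $\Ot_\beta(n/\eps)$ if $G$ is simple, and in time $\Ot_\beta(\sqrt{mn}+n/\eps)$ in general.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:sparse} with $\eta=\eps/10$, and let the contracted graph $G'$ have $n'$ vertices and $m'$ edges. The ratio $\beta^{m-m'}Z_{\beta,G'}/Z_{\beta,G}$ is the probability that all blocks are monochromatic, so it lies in $[1-\eta,1]$. The high-temperature expansion gives $Z_{\beta,G'}=2^{n'}((\beta+1)/2)^{m'}Z_0$, where $Z_0$ is the even-subgraph partition function of $G'$. In the notation of Section~\ref{sec:anneal}, it remains to estimate $\log Z_0$ within $\eps/2$ in time $\Ot(m/\eps)$. We use
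\begin{equation}\label{eq:integral}
 \log Z_0=\log Z_1-\int_{\log h_1}^0\Ex_{\pi_{e^\theta}}[N]\,d\theta+\log\pi_{h_1}(N=0),
\end{equation}
where $Z_1$ is an explicit product over the vertices.

\emph{Bounded observables.} Let $h\in[h_1,1]$, and let $\varphi$ be an efficiently computable function of $N$ with values in $[1/4,3/4]$. We claim that $\Ex_{\pi_h}\varphi$ can be estimated within $\delta$ in time $\Ot(m+\sqrt{m/h}/\delta)$.

Prepare $\psi_h$ with a small constant error by stopping the annealing of Section~\ref{subsec:sampling} at $h$. Rotate an extra qubit to $\sqrt{1-\varphi}\ket0+\sqrt\varphi\ket1$. Amplitude estimation \cite{BHMT02} then gives error at most $\delta$ with probability at least $4/5$. It uses $O(1/\delta)$ controlled selective phases about $\psi_h$, with $\omega=-1$, and $O(1/\delta)$ operations of polylogarithmic cost that need no catalyst.

For each value of the estimation register, the state stays in the span of the orthogonal vectors $\ket0\sqrt{1-\varphi}\,\psi_h$ and $\ket1\sqrt\varphi\,\psi_h$. Both have norm at least $1/2$. After the rotation is undone, each selective phase therefore acts on a vector $\sum_y\ket y\,g_y\psi_h$, where $y$ ranges over the ancilla values, each $g_y$ depends only on $N$, and $\sum_y\|g_y\|_\infty^2=O(1)$. By \eqref{eq:catalyst}, its catalyst has squared norm $\Ot(\sqrt{m/h})$. Lemma~\ref{lem:compose}, with the ancillas included in $\cH$ and $\cL$, proves the claim with success probability at least $2/3$. Taking medians reduces the failure probability at logarithmic cost.

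The choice $\varphi=\frac14+\frac12\mathbf 1\{N=0\}$ handles the last term of \eqref{eq:integral}, since $\pi_{h_1}(N=0)\ge143/144$ and $h_1=\Theta(1/m)$.

\emph{The mean of $N$.} Put $b:=1+\sqrt{mh}$. By Lemma~\ref{lem:basic}, $\log\Ex e^{t(N-\Ex N)}\le3mht^2$ for $|t|\le1$. Taking $t=\pm1/b$ gives $\Pr(|N-\Ex N|>xb)\le2e^{3-x}$. The median of logarithmically many approximate samples of $N$ is thus, with high probability, a value $N_0$ within $O(b)$ of $\Ex N$.

Let $B=\Theta(b\log(m/\eps))$, with a large enough constant, and let $\varphi$ be $\frac12+(N-N_0)/(4B)$ clipped to $[1/4,3/4]$. By the tail bound, $N_0+4B(\Ex\varphi-\frac12)$ differs from $\Ex N$ by at most $(\eps/m)^{10}$. So we can estimate $\Ex N$ within $\eps/(10\log(1/h_1))$ in time $\Ot(m+b\sqrt{m/h}/\eps)=\Ot(m/\eps)$.

\emph{The integral.} By \eqref{eq:spin}, $Z_h$ is a ferromagnetic Ising partition function on the subdivided graph, with vertex activity $(1-h)/(1+h)$ at the edge midpoints. The Lee--Yang theorem \cite{LY52} says that such a partition function is nonzero when all activities lie in the open unit disc. By Hurwitz's theorem, we may also allow activity $1$ at the original vertices and weights $\rho_e=1$. Hence $Z_h\ne0$ for $\operatorname{Re}h>0$.

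Since $N$ is always even, $Z_h$ is an even polynomial. It follows that $Z_h=Z_0\prod_i(1+h^2/y_i)$, with at most $m/2$ factors and all $y_i>0$. The integrand in \eqref{eq:integral} is then $\sum_i2/(1+y_ie^{-2\theta})$. It is analytic and bounded by $m$ on the strip $|\operatorname{Im}\theta|\le\pi/4$.

Split the range of integration into $O(\log m)$ intervals of length at most one. On each of them, Gauss quadrature with $k$ nodes has error $me^{-\Omega(k)}$ \cite{Tre08}, so $k=O(\log(m/\eps))$ suffices. The quadrature weights are positive and sum to $\log(1/h_1)$, so the estimation errors contribute at most $\eps/10$. There are polylogarithmically many nodes, and the total time is $\Ot(m/\eps)$.
\end{proof}

\end{document}
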